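# Diversity-Aware K-Nearest Neighbor Search Without Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware K-nearest neighbor search (DKNNS) selects K objects that are close to a query and far from one another. Threshold-greedy selection has the optimal ratio $4/3+\epsilon$ when the objects are sorted by distance to the query, but its known ratio in other orders is $2+\epsilon$. We ask whether the sorted order is necessary for an algorithm that reads the database once and keeps few objects. We prove that it matters for every fixed K: in arbitrary order, any ratio below $4/3+1/(18K+15)$ requires keeping $\Omega(n)$ objects. Then, we show that this advantage vanishes as K grows. For large K, one pass with $O_\epsilon(K)$ stored objects achieves $4/3+\epsilon$ and returns at least $(1-\epsilon)K$ results. Exactly K results are obtained with a second pass, or in one pass with $K^{O(K)}$ stored objects. Underlying the linear-memory result is a deterministic one-pass algorithm that nearly meets any fixed number of large group quotas while losing only a factor of 2 in diversity. This lowers the streaming factor for fair max-min diversification with nearly exact quotas from $30+\epsilon$ to $2+\epsilon$, which is optimal.

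## 1 Introduction

Nearest neighbor search often returns near-duplicates, so retrieval systems trade some relevance for diversity (Carbonell & Goldstein, 1998). Anonymous (2027) formalizes this trade-off as DKNNS and proves that a ratio below $4/3$ is NP-hard to achieve.

That paper gives two algorithms with the same selection rule: accept an object if it is at distance at least θ from all accepted objects. Threshold-greedy scan (TGS) applies the rule in order of distance to the query and achieves $4/3+\epsilon$. Multi-threshold graph search (MTGS) applies it in the order of a graph traversal and is shown to achieve $2+\epsilon$. The latter proof uses the graph only to ensure that every object is visited. Both selection procedures are therefore one-pass algorithms with $O(K/\epsilon)$ stored objects, and they differ only in the arrival order. This raises a question:

> *Does the guarantee of TGS need the sorted order, or can a better selection rule achieve it in every order?*

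The difficulty is that an irrelevant object that arrives early can block a relevant one that arrives later. One can treat relevance levels as groups with quotas, but known streaming algorithms for quotas lose too much diversity. Their factors are $4+\epsilon$ for two groups and $3m+2+\epsilon$ for $m$ groups (Wang et al., 2022), or $30+\epsilon$ when an ε fraction of each large quota may be missed (Addanki et al., 2022). The analysis of TGS needs the factor 2. For nearly exact quotas, that factor was reached only recently even offline, by a linear program over the whole database (Mestre et al., 2026).

**Our Contributions** We first prove that the order matters. For every K, a one-pass algorithm with $o(n)$ stored objects cannot beat $4/3+1/(18K+15)$, whatever its running time (Theorem 2.2).

Then, we give branching threshold scan (BTS), which returns exactly K objects with ratio $4/3+\epsilon$ whenever $K\ge 50/\epsilon^2$ (Theorem 3.2). Hence, the best one-pass ratio with memory independent of $n$ exceeds $4/3$ for every K and converges to $4/3$.

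Our main result is price-balancing scan (PBS), whose memory is linear in K. For any fixed number of groups with large quotas, it finds in one pass a set that has half the optimal diversity and fills a $1-\epsilon$ fraction of every quota (Theorem 4.5). This gives the ratio $4/3+\epsilon$ for DKNNS with $(1-\epsilon)K$ results (Theorem 4.6), and the factor $2+\epsilon$ for streaming fair diversification (Corollary 4.7). The factor 2 cannot be improved. The slack cannot be removed either, since exact quotas force a factor of at least 3 (Theorem 2.3).

The results are theoretical. The constant in the memory bound of PBS is doubly exponential in $\mathrm{poly}(m/\epsilon)$, and we do not obtain one pass, linear memory, and exactly K results simultaneously.

## 2 Problem Formulation

Let $D$ be a database of $n$ objects in a metric space $(X,d)$, let $\Delta$ be its diameter, and let $q\in X$ be a query. For $\lambda\in[0,1/2]$ and $S\subseteq D$ with $|S|\ge2$, define

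$$f_\lambda(q,S)=(1-\lambda)\,\mathrm{dist}(q,S)-\lambda\,\mathrm{div}(S)+\Delta,$$

where $\mathrm{dist}(q,S)$ is the average distance from $q$ to $S$ and $\mathrm{div}(S)$ is the minimum pairwise distance in $S$. Let $S^*$ minimize $f_\lambda$ over sets of size K, and write $\mathrm{div}^*=\mathrm{div}(S^*)$. The *ratio* of $S$ is $f_\lambda(q,S)/f_\lambda(q,S^*)$.

**Definition 1** (Streaming DKNNS)**.** The algorithm knows $q$, K, and Δ, as TGS and MTGS do. The objects arrive in an adversarial order. Distances can be evaluated only among $q$, the current object, and the stored objects. The output consists of stored objects.

We call a set *θ-separated* if all its pairwise distances are at least θ. Both of our algorithms solve the following problem in the same model.

**Definition 2** (Quota selection)**.** Each object arrives with a label that places it in one of the groups $D_1,\dots,D_m$. We are given a threshold $\theta\ge0$ and quotas $k_1,\dots,k_m$ with sum K. A *witness* is a $2\theta$-separated set $O$ with $|O\cap D_c|=k_c$ for all $c$. The goal is a θ-separated set $S$ that nearly meets the quotas. Its *shortfall* is $\sum_c\max\{0,k_c-|S\cap D_c|\}$.

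Two objects *conflict* if their distance is below θ. Let $N[u]$ consist of $u$ and the objects that conflict with it, and let $N[T]=\bigcup_{u\in T}N[u]$. The triangle inequality gives the only property of a witness that we need:

$$|N[u]\cap O|\le1\qquad\text{for all }u\in D.\tag{1}$$

To connect the two problems, fix $\epsilon\in(0,1)$ and let $\delta=1/\lceil4/\epsilon\rceil$. If $v_1$ is the first object, all distances to $q$ lie within Δ of $d(q,v_1)$. Divide this range into $m=2/\delta$ intervals of length $\delta\Delta$, and group the objects by interval. Let Θ be the set of multiples of $\delta\Delta$ in $[0,\Delta/2]$, and let $\widehat\theta$ be its largest member not exceeding $\mathrm{div}^*/2$.

**Lemma 2.1.** *Let $S$ be $\widehat\theta$-separated with $2\le|S|\le K$. If its shortfall for the quotas $|S^*\cap D_c|$ is at most $2\delta K$, then its ratio is at most $4/3+\epsilon$.*

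Next, we give lower bounds. They hold for randomized one-pass algorithms that store at most $s$ objects and have unlimited time.

**Theorem 2.2.** *For $\lambda=1/2$ and all $n>K\ge2$, there is a distribution over instances on which the algorithm returns K objects with ratio below $\frac43+\frac1{18K+15}$ with probability at most $s/(n-K+1)$.*

**Theorem 2.3.** *There are distributions over instances, each containing a 1-separated set that meets the quotas, with the following properties.*

1. *For any two positive quotas and $n>K$, the algorithm meets both exactly with diversity above $1/3$ with probability at most $s/(n-K+1)$.*
2. *For one group, even K, and $n\ge K$ divisible by $K/2$, the algorithm returns at least $3K/4$ objects with diversity above $1/2$ with probability at most $4s/n$. The same bound holds for returning at least $3K/4$ objects with DKNNS ratio below $4/3$.*

The proofs are in Appendices C.1 and C.2.

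## 3 Branching-Based Algorithm for Streaming DKNNS

**Branching Threshold Scan** Accepting an object is harmless unless it conflicts with a witness object of another group. BTS cannot recognize this event, so it tries both choices. A rejected object is kept in a pool, and later candidates of its group must avoid it. If the pool becomes large, many of its members conflict with the same witness object. Giving up that one object then fills the whole quota of the group.

**Algorithm 1** Branching Threshold Scan (BTS)

```
Input: stream D, size K, threshold θ
Create the state (T; P_1, ..., P_m) with all sets empty
for each arriving object v, of group c, do
    for each state created before v arrived do
        if |T| < K and |P_c| < K² and v ∉ N[T ∪ P_c] then
            P_c ← P_c ∪ {v}
            for each Z ⊆ P_c with v ∈ Z and |T| + |Z| ≤ K do
                create the state (T ∪ Z; ∅, ..., ∅)
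return all sets T with |T| = K
```

**Theoretical Analysis** Each group causes at most one witness object to be given up, which yields the following results.

**Lemma 3.1.** *BTS stores $(mK)^{O(K)}$ objects. If a witness exists, it returns a θ-separated set of size K with shortfall at most $m$.*

**Theorem 3.2.** *For $K\ge50/\epsilon^2$, one pass with $K^{O(K)}$ stored objects suffices to return exactly K objects with ratio at most $4/3+\epsilon$.*

The proofs are in Appendix C.3.

## 4 Price-Based Algorithm for Streaming DKNNS

To reach linear memory, we replace branching on objects by prices on objects. Give each $v\in D_c$ the *mass* $\omega(v)=1/k_c$. Let $\omega_c$ equal ω on $D_c$ and zero elsewhere, and let $w_\mu=\sum_c\mu_c\omega_c$ for $\mu\in[0,1]^m$. For a vector $x\ge0$ indexed by $D$, write $|x|=\sum_vx(v)$ and

$$(Ax)(u)=\sum_{v\in N[u]}x(v),\qquad (A^+x)(u)=\sum_{v\in N[u],\ v\text{ arrives no earlier than }u}x(v).$$

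The operator $A$ is symmetric.

**Scanning and Unwinding** We use the local-ratio method with the tolerance of Paz & Schwartzman (2017).

- $\mathrm{Scan}(V,g,\tau,\Gamma)$ takes a set $V$, a *gain* $g\le\omega$, a tolerance τ, and a cap Γ. It starts from the *price* vector $y=0$. For each $v\in V$ in arrival order, it computes $r=g(v)-(Ay)(v)$ and sets $y(v)=r$ if $r>\tau\omega(v)$ and $|y|<\Gamma$. It stores only $\operatorname{supp}y$.
- $\mathrm{Unwind}(y,\ell)$ takes a *load* $\ell\ge0$ and starts from $x=0$. For each $u\in\operatorname{supp}y$ in reverse order, it sets $x(u)=\max\{0,1-\ell(u)-(Ax)(u)\}$.

**Lemma 4.1.** *These vectors satisfy the following.*

1. *$\tau\omega<y\le g$ on $\operatorname{supp}y$.*
2. *If $|y|<\Gamma$, then $\langle z,g\rangle\le\tau\langle z,\omega\rangle+\langle y,A^+z\rangle$ for all $z\ge0$ supported on $V$.*
3. *$\langle x,g\rangle\ge|y|-\langle y,\ell\rangle$, and $\ell+A^+x=1$ on $\operatorname{supp}x$. If ℓ is integral, then $x$ is a 0/1 vector.*

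A scan with gain $w_\mu$ competes with the witness in one weighted sum of the group counts. This does not control the individual counts. A tiny change in μ can change the entire output, and two outputs cannot be mixed because they may conflict.

**Balancing the Groups** We divide the computation into blocks and arrange that only a few blocks react to any small change in μ. A fixed-point argument then finds one μ that serves all groups.

A *block* is a deterministic procedure with two steps. Given a gain $g\le\omega$, it returns prices $y\ge0$ with $y\le g$ on $\operatorname{supp}y$ and $\omega(\operatorname{supp}y)\le\sigma$. Given a load $\ell\ge0$ afterwards, it returns a *response* $x\in[0,1]^D$, supported on $\operatorname{supp}y$, with

$$\langle x,g\rangle\ge|y|-\langle y,\ell\rangle.\tag{2}$$

A *layered system* with parameters $(L,R,\sigma,\kappa)$ has $L$ layers of $R\ge2$ blocks and a coupling constant $\kappa>0$. We write $b\prec b'$ if $b$ lies in an earlier layer than $b'$. An *outcome* is a set $G$ of blocks, with one execution $(g_b,y_b,\ell_b,x_b)$ of each $b\in G$, such that

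$$g_b\le\omega-\kappa A\sum_{b'\in G,\ b'\prec b}y_{b'},\qquad \ell_b\ge\kappa A\sum_{b'\in G,\ b'\succ b}x_{b'}.\tag{3}$$

A *benchmark* consists of vectors $z_b\ge0$ with $\langle z_b,\omega\rangle\le\sigma$ and errors $e_b\ge0$. Put $\bar z_b=\kappa A\sum_{b'\succ b}z_{b'}$. For each gain $g$ presented to $b$, with answer $y$, we require

$$\bar z_b\le1\text{ on }\operatorname{supp}y,\qquad\langle z_b,g\rangle\le|y|-\langle y,\bar z_b\rangle+e_b.\tag{4}$$

**Lemma 4.2.** *There is a procedure* Balance *that makes at most $Q=R^{O(Lm)}$ calls of each kind to each block and lists at most $Q$ outcomes. Each gain is some $w_\mu$ minus $\kappa A$ times a sum of prices, and is determined by the prices of earlier layers. Each load is $\kappa A$ times a sum of responses of later layers. If a benchmark has $\kappa\sum_b\langle z_b,\omega_c\rangle\ge\rho$ for all $c$, then one listed outcome has*

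$$\kappa\sum_{b\in G}\langle x_b,\omega_c\rangle\ge\rho-10m\kappa L\sigma-\kappa\sum_be_b\qquad\text{for all }c.$$

**Price-Balancing Scan** PBS applies Balance twice: first to obtain a fractional solution from the stream, and then to round it. Its parameters are

$$\tau=\frac{\epsilon}{10m},\quad W=\frac{3m}{\tau^2},\quad R=\Big\lceil\frac{10mW}{\tau}\Big\rceil,\quad M=\Big\lceil\frac{10mRW}{\tau}\Big\rceil,\quad h=\Big\lceil\frac{R^2W}{\tau^2}\Big\rceil,\quad J=M^h,\quad\Gamma=\frac{2m}{\tau J}.$$

We assume that every quota is at least $J$.

Cut times $0=t_0\le\dots\le t_J$ define a layered system with parameters $(J,R,W/J,1/R)$. Each block of layer $j$ runs Scan, with tolerance τ and cap Γ, on the arrivals in $(t_{j-1},t_j]$, and responds by Unwind. Suitable cut times depend on the witness. PBS therefore keeps a tree of possibilities, whose size does not depend on K or $n$.

**Algorithm 2** Price-Balancing Scan (PBS)

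```
Input: stream D, quotas k_1, ..., k_m, threshold θ, accuracy ε
Create a root of depth 0 at time t_0 = 0
During the pass, a vertex of depth j < J created at time t_j:
    runs Scan on the later arrivals, once for every gain that
        Balance presents to a block of layer j + 1
    creates a child at once, and again whenever the total price in
        these scans has grown by at least τ/J since its last child
    (a child records its time t_{j+1} and freezes the current prices)
for each leaf and each outcome that Balance lists for it do
    round the outcome by Lemma 4.4 to a set S
    if |S ∩ D_c| ≥ (1 − ε) k_c for all c then return S
```

**Theoretical Analysis** Consider vectors $x_{j,i}\in[0,1]^D$ for $j\in[J]$ and $i\in[R]$. Put $U_j=\bigcup_i\operatorname{supp}x_{j,i}$ and $z_j=\frac1R\sum_ix_{j,i}$. They form a *fractional solution* if $U_j$ arrives entirely before $U_{j'}$ for $j<j'$, and

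$$\omega(U_j)\le\frac{RW}J,\qquad\omega\Big(N[v]\cap\bigcup_{j'<j}U_{j'}\Big)\le\frac R\tau\,\omega(v)\quad\text{for }v\in U_j,\tag{5}$$

$$A^+x_{j,i}+A\sum_{j'>j}z_{j'}\le1\quad\text{on }\operatorname{supp}x_{j,i}.\tag{6}$$

Its *value* is $\min_c\sum_j\langle z_j,\omega_c\rangle$.

**Lemma 4.3.** *The responses in any outcome at a leaf, with zero for blocks outside $G$, form a fractional solution. If a witness exists, one of these solutions has value at least $1-4m\tau$.*

**Lemma 4.4.** *From a fractional solution of value ρ, one can compute a θ-separated set $S$ with $|S\cap D_c|\ge(\rho-2\tau)k_c$ for all $c$.*

Together, these lemmas give the main theorem.

**Theorem 4.5.** *For all $m\ge1$ and $\epsilon\in(0,1)$, there are $k_0=2^{\mathrm{poly}(m/\epsilon)}$ and $C=2^{2^{\mathrm{poly}(m/\epsilon)}}$ with the following property. If all quotas are at least $k_0$ and a witness exists, PBS returns a θ-separated set with at least $(1-\epsilon)k_c$ objects of each group. It is deterministic, makes one pass, and stores at most $CK$ objects. It uses at most $CK$ arithmetic operations and distance evaluations per arrival, and at most $CK^2$ after the pass.*

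**Theorem 4.6.** *For every $\epsilon\in(0,1)$, there is $K_0=2^{\mathrm{poly}(1/\epsilon)}$ such that, for $K\ge K_0$, one pass with $O_\epsilon(K)$ stored objects and $O_\epsilon(nK)$ time returns between $(1-\epsilon)K$ and K objects with ratio at most $4/3+\epsilon$. With a second pass, exactly K objects are returned within the same bounds. The value of λ may be chosen after the passes.*

**Corollary 4.7.** *Suppose that all quotas are at least $k_0$ and all pairwise distances lie in a known range $[\delta_{\min},\delta_{\max}]$. One pass with $O(CK(1+\epsilon^{-1}\log(\delta_{\max}/\delta_{\min})))$ stored objects fills a $1-\epsilon$ fraction of every quota, with diversity at least $1/(2+\epsilon)$ times the best diversity under exact quotas.*

The proofs are in Appendices C.4–C.8.

## 5 Conclusion

We asked whether the optimal guarantee for DKNNS depends on reading the objects in order of relevance. Sorting gives a strict advantage for every K, but the advantage disappears as K grows. With a small slack in the output size, linear memory suffices in every order, and the same algorithm achieves the optimal streaming factor for fair diversification with a fixed number of large, nearly exact quotas. It remains open whether the memory can be reduced to $K\cdot\mathrm{poly}(m/\epsilon)$, and whether one pass with $\mathrm{poly}(K)$ memory can achieve $4/3+\epsilon$ with exactly K results.

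## A Notation Table

| Symbol | Meaning |
|---|---|
| $D_c,\ k_c,\ O$ | Group, its quota, and a witness |
| $N[u]$ | $u$ together with the objects at distance below θ |
| $A,\ A^+$ | Summation over $N[u]$, and over its members not earlier than $u$ |
| $\omega,\ \omega_c,\ w_\mu$ | Mass, mass on one group, and weighted mass |
| $g,\ y,\ \ell,\ x$ | Gain, prices, load, and response |
| $L,\ R,\ \sigma,\ \kappa$ | Layers, blocks per layer, mass per block, and coupling |
| $J$ | Number of segments of the stream |

## B Extended Related Work

### B.1 Relevance and Max-Min Diversity

The objective and the threshold enumeration come from Anonymous (2027). Fahrbach et al. (2024) use a similar enumeration to maximize utility plus max-min diversity. Their algorithm, like TGS, picks the best feasible object of the whole database at each step. Without a relevance term, threshold-greedy selection already has factor $2+\epsilon$ in any order (Wang et al., 2022).

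### B.2 Fair Diversity Maximization

Moumoulidou et al. (2021) introduced the problem with quotas. The closest result to Theorem 4.5 is that of Mestre et al. (2026): an offline randomized algorithm with factor 2 that fills a $1-\epsilon$ fraction of each quota when all quotas are at least $4\epsilon^{-2}\ln(2m)$. Their dependence on $m$ and ε is much better than ours. Their program constrains the ball around every object, whereas (6) constrains only later neighbors, so we need a different rounding. Ansari et al. (2026) and Mahabadi et al. (2026) treat exact quotas by offline local search. The former obtain factor 2 for two groups, which Theorem 2.3 rules out in one pass with $o(n)$ stored objects.

The streaming algorithms of Addanki et al. (2022) and Wang et al. (2022) keep greedy summaries and then solve an offline problem. Newer solvers can improve the resulting constants, but that analysis loses diversity once for the summary and once for the solver. PBS uses a single conflict relation throughout.

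### B.3 Techniques

Lemma 4.1 is standard local-ratio reasoning (Bar-Noy et al., 2001; Ye & Borodin, 2012), in the streaming and dual forms of Paz & Schwartzman (2017) and Ghaffari & Wajc (2019). Lemma 4.2 uses shifted grids (Hochbaum & Maass, 1985; Chan, 1998), here in the space of group weights. The digit argument in Lemma 4.4 is that of Valiant's (1977) depth reduction. The idea of changing a computation while keeping few of its parts inconsistent was suggested by pebbling (Hopcroft et al., 1977). Our lower bounds hide an object among identical ones, in the spirit of lower bounds for composable coresets (Aghamolaei et al., 2015).

## C Missing Proofs

### C.1 Proof of Lemma 2.1

*Proof.* At least $(1-2\delta)K$ objects of $S^*$ can be matched to distinct objects of $S$ in the same group. Since $|S|\le K$, the uniform distributions on $S$ and $S^*$ have a coupling that gives each matched pair probability at least $1/K$. Distances to $q$ differ by at most $\delta\Delta$ within a group, and by at most Δ in general. Hence

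$$\mathrm{dist}(q,S)\le\mathrm{dist}(q,S^*)+3\delta\Delta,\qquad\mathrm{div}(S)\ge\mathrm{div}^*/2-\delta\Delta.$$

It follows that $f_\lambda(q,S)-f_\lambda(q,S^*)\le\lambda\,\mathrm{div}^*/2+3\delta\Delta\le\Delta/4+3\delta\Delta$.

Averaging the triangle inequality over the pairs of $S^*$ gives $\mathrm{dist}(q,S^*)\ge\mathrm{div}^*/2$ (Anonymous, 2027, Lemma 2.1). Thus $f_\lambda(q,S^*)\ge\Delta+(1-3\lambda)\mathrm{div}^*/2\ge3\Delta/4$. The ratio is at most $4/3+4\delta\le4/3+\epsilon$. □

### C.2 Proofs of Theorems 2.2 and 2.3

Fix $t\in[1/3,1/2]$ and let $p=n-K+1$. The stream is $a_1,\dots,a_p,b_1,\dots,b_{K-1}$. A uniformly random $a_i$ is special and is denoted $a^*$. Set

$$d(a_i,a_j)=1-t\ \ (i\ne j),\qquad d(b_1,a_i)=t\ \ (a_i\ne a^*),\qquad d(q,a_i)=\tfrac12+t,\qquad d(q,b_j)=\tfrac12.$$

All other distances are 1.

This is a metric. A triangle with all sides in $[1/2,1]$ is valid. Any other triangle contains $b_1$ and a non-special $a_i$, at distance $t$. Its other two sides are $(t,1-t)$, $(1,1-t)$, $(1,1)$, or $(\frac12,\frac12+t)$, and each case is valid because $t\ge1/3$.

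We have $\Delta=1$, and $O=\{a^*,b_1,\dots,b_{K-1}\}$ is 1-separated. Everything observed before $b_1$ arrives is independent of the special index. Therefore, $a^*$ is still stored at that time with probability at most $s/p$.

*Proof of Theorem 2.2.* Take $t=K/(2K+1)$, so that $t+t/K=1-t$. We have $2f_{1/2}(q,O)=3/2+t/K$. Let $S$ have size K and avoid $a^*$.

- If $S$ contains exactly one $a_i$, it also contains $b_1$. Its diversity is $t$, and its average distance equals that of $O$.
- Otherwise, it contains at least two. Its diversity is at most $1-t$, and its average distance exceeds that of $O$ by at least $t/K$.

In both cases, $2f_{1/2}(q,S)\ge2f_{1/2}(q,O)+1-t$. The ratio is at least

$$1+\frac{1-t}{3/2+t/K}=\frac{8K+7}{6K+5}=\frac43+\frac1{18K+15}.\qquad\square$$

*Proof of Theorem 2.3.* For part 1, take $t=1/3$ and $D_1=\{b_1,\dots,b_{k_1}\}$, with the remaining objects in $D_2$. Exact quotas force the output to contain $b_1$ and some $a_i$. Diversity above $1/3$ therefore requires $a^*$.

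For part 2, let $p=2n/K-1$ and $t=1/2$. Take $K/2$ independent copies of $\{a_1,\dots,a_p,b_1\}$, with distance 1 between copies, and send all $a$-objects first. The expected number of special objects stored after this prefix is at most $s/p$. A set with diversity above $1/2$ has at most two objects in a copy, and has two only if one is special. So $3K/4$ objects require $K/4$ special ones. By Markov's inequality, this has probability at most $4s/(Kp)\le4s/n$.

Finally, place $q$ at distance $1/2$ from every object and set $\lambda=1/2$. The optimum is $3/4$, while any set with diversity at most $1/2$ has value at least 1. □

### C.3 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Every $T$ is θ-separated by construction. A state is identified by a sequence of nonempty sets of pool positions, of total size at most K. There are $mK^2$ positions, so there are at most $\sum_{i\le K}(2mK^2)^i$ states.

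Call a state *good* if some $O'\subseteq O$ satisfies three conditions:

- all of $O'$ arrives after the state is created;
- $O'\cap N[T]=\emptyset$ and $|T|+|O'|=K$;
- the shortfall of $T\cup O'$ is at most the number of groups disjoint from $O'$.

The initial state is good with $O'=O$. It suffices to show that a good state with $O'\ne\emptyset$ creates a good state, since $T$ then grows.

Consider its insertions into pools $P_c$ with $O'\cap D_c\ne\emptyset$. Say that an inserted $v$ is *charged to* $o$ if $o\in N[v]\cap O'$ and $o\notin D_c$. Stop at the first insertion $v$ that is uncharged, or that is the K-th member of its pool charged to the same object. Until then, each of these pools has at most $K(K-1)$ members.

We stop no later than the arrival of the first object $o_1$ of $O'$. Indeed, suppose that we have not stopped before, and let $o_1\in D_c$. Every member of $P_c$ is charged, so none conflicts with $o_1$, by (1). Hence $o_1$ is inserted, and it is uncharged.

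If $v\in D_c$ is uncharged, take $Z=\{v\}$. Remove from $O'$ its member in $N[v]$ if there is one, and otherwise any member of $O'\cap D_c$. The group counts of $T\cup O'$ do not change.

Otherwise, K members of $P_c$ are charged to some $o$. Let $Z$ consist of $|O'\cap D_c|+1\le K$ of them, including $v$. Remove $o$ and $O'\cap D_c$ from $O'$. The shortfall grows by at most one, and $D_c$ becomes disjoint from $O'$.

In both cases, the remaining objects of $O'$ have not yet arrived and, by (1), avoid $N[Z]$. Thus the new state is good. □

*Proof of Theorem 3.2.* Run BTS on the relevance groups for all $\theta\in\Theta$, and return the best set. For $\widehat\theta$, the set $S^*$ is a witness for its own group counts. Since $\delta\ge\epsilon/5$, we have $m=2/\delta\le\delta K$. Apply Lemmas 3.1 and 2.1. □

### C.4 Proof of Lemma 4.1

*Proof.* Part 1 follows from the update rule. Let $\pi(v)$ be the total price of the members of $N[v]$ that arrive no later than $v$, so that $\langle z,\pi\rangle=\langle y,A^+z\rangle$ for every $z$. If the cap is never reached, then $g\le\tau\omega+\pi$ on $V$, which gives part 2.

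On $\operatorname{supp}y$ we have $g=\pi$, so $\langle x,g\rangle=\langle y,A^+x\rangle$. Unwind ensures $A^+x\ge1-\ell$ on $\operatorname{supp}y$, with equality wherever $x>0$. Integrality follows by induction along the reverse order. □

### C.5 Proof of Lemma 4.2

We use the lemma of Knaster et al. (1929). Let $\Lambda=\{\mu\ge0:\sum_c\mu_c=1\}$, and let $F_1,\dots,F_m\subseteq\Lambda$ be closed. If each $\mu\in\Lambda$ lies in some $F_c$ with $\mu_c>0$, then $\bigcap_cF_c\ne\emptyset$.

*Proof.* **The procedure.** Each block has a price node and a response node. The price nodes of layer $j$ form stage $j$, and its response nodes form stage $2L+1-j$. Number the nodes of each stage $0,\dots,R-1$. Let $s_r=(16R)^{-r-1}$, so that

$$(R+1)s_r\le1/R,\qquad(R+1)s_r<s_{r'}/8\quad\text{for }1\le r'<r.\tag{7}$$

The *walls* of node $i$ in stage $r$ are the hyperplanes $\mu_c=(i+Rk)s_r$, for $c\in[m]$ and $k\in\mathbb Z$. They divide $\mathbb R^m$ into open cubes. For each cube that meets $[0,1]^m$, fix a representative in the intersection.

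We define the value of each node at each $\mu\in[0,1]^m$, stage by stage. If μ is within $s_r/8$ of a wall of the node, the value is *blank* and counts as the zero vector. Otherwise, let ν be the representative of its cube containing μ. Brackets denote values at ν.

- The price node of $b$ presents the gain $w_\nu-\kappa A\sum_{b'\prec b}y_{b'}[\nu]$ and records the gain and the prices.
- The response node of $b$ continues the execution recorded by the price node of $b$ at ν, with the load $\kappa A\sum_{b'\succ b}x_{b'}[\nu]$. It records the load and the response. If that price node is blank at ν, the response is zero.

Each node makes at most one call per cube.

A node of stage $r$ is *unstable* at μ if μ is within $s_r/4$ of one of its walls. Parallel walls in a stage are at least $s_r$ apart, so each stage has at most $m$ unstable nodes. Let $G(\mu)$ contain the blocks whose two nodes are stable. At most $2mL$ blocks lie outside it.

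Balance lists the sets $G(\mu)$, with the values of their nodes. These depend only on the position of each $\mu_c$ among the multiples of $s_{2L}/4$. It therefore suffices to enumerate the points whose coordinates are multiples of $s_{2L}/8$. The number $Q=(8/s_{2L}+1)^m$ bounds both these points and the cubes of a node.

**Local consistency.** Fix μ and write $G=G(\mu)$. Let $B_r$ consist of the points of $[0,1]^m$ at $\ell_\infty$-distance less than $s_r/8$ from μ. On $B_r$, a stable node of stage $r$ is constant and not blank. An unstable node takes at most one non-blank value there, because non-blank points in different cubes are more than $s_r/4$ apart.

Call this unique non-blank value *nominal*, and denote nominal values by $g_b,y_b,\ell_b,x_b$. A node without a nominal value contributes zero to all sums below.

A nominal value of stage $r$ was computed at some ν with $\|\nu-\mu\|_\infty\le(R+1)s_r$. By (7), $|w_\nu-w_\mu|\le\omega/R$ pointwise, and $\nu\in B_{r'}$ for all $r'<r$. Its inputs were therefore the nominal values of the earlier stages, except that some unstable nodes may have been blank.

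In particular, a nonzero $x_b$ is a response to the nominal $(g_b,y_b)$. Since $g_b>0$ on $\operatorname{supp}y_b$, we have $\langle x_b,g_b\rangle\ge0$ for every block. Moreover, (3) holds for $b\in G$, so the listed objects are outcomes. Finally, every nominal gain satisfies

$$w_\mu-\frac\omega R-\kappa A\sum_{b'\prec b}y_{b'}\ \le\ g_b\ \le\ w_\mu+\frac\omega R-\kappa A\sum_{b'\in G,\ b'\prec b}y_{b'},\tag{8}$$

and every $b\in G$ satisfies

$$\ell_b\le\kappa A\sum_{b'\succ b}x_{b'}.\tag{9}$$

**One weighted sum.** Suppose that $\mu\in\Lambda$. Put $E=\kappa L\sigma$, $e=\kappa\sum_be_b$, and $Y=\kappa\sum_{b\in G}|y_b|$. Each of $|y_b|$, $\langle x_b,\omega\rangle$, and $\langle z_b,\omega\rangle$ is at most σ. After multiplication by κ, each therefore sums to at most $RE$ over all blocks, and to at most $2mE$ over the blocks outside $G$.

The upper bound in (8), the symmetry of $A$, (9), and (2) give

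$$\kappa\sum_b\langle x_b,w_\mu\rangle+E\ \ge\ \kappa\sum_b\langle x_b,g_b\rangle+\kappa\sum_{b\in G}\langle y_b,\ell_b\rangle\ \ge\ Y.$$

Hence $\kappa\sum_{b\in G}\langle x_b,w_\mu\rangle\ge Y-(2m+1)E$.

In the other direction, (4) and the lower bound in (8) give

$$\begin{aligned}Y+e&\ge\kappa\sum_{b\in G}\big(\langle z_b,g_b\rangle+\langle y_b,\bar z_b\rangle\big)\\&\ge\kappa\sum_{b\in G}\langle z_b,w_\mu\rangle-E-\kappa\sum_{b\notin G}\langle y_b,\bar z_b\rangle\\&\ge(\rho-2mE)-E-2mE.\end{aligned}$$

The last step uses $\bar z_b\le1$ on $\operatorname{supp}y_b$. Combining the two bounds,

$$\kappa\sum_{b\in G}\langle x_b,w_\mu\rangle\ge\rho':=\rho-(6m+2)E-e.\tag{10}$$

**All groups at once.** Let $H_c(\mu)=\kappa\sum_b\langle x_b[\mu],\omega_c\rangle$, using the actual values at μ. Stable nodes take their nominal values at μ, so (10) gives $\sum_c\mu_cH_c(\mu)\ge\rho'$ on Λ. The closures $F_c$ of the sets $\{\mu\in\Lambda:H_c(\mu)\ge\rho'\}$ thus satisfy the hypothesis of Knaster et al. and share a point $\mu^*$.

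For each $c$, choose $\mu^{(c)}$ with $\|\mu^{(c)}-\mu^*\|_\infty<s_{2L}/8$ and $H_c(\mu^{(c)})\ge\rho'$. The blocks of $G(\mu^*)$ have the same responses at $\mu^{(c)}$ as at $\mu^*$. The other blocks contribute at most $2mE$ to $H_c(\mu^{(c)})$. Therefore, for every $c$,

$$\kappa\sum_{b\in G(\mu^*)}\langle x_b[\mu^*],\omega_c\rangle\ge\rho'-2mE\ge\rho-10mE-e.\qquad\square$$

### C.6 Proof of Lemma 4.3

*Proof.* Since $\omega\le1/J$, each scan has $|y|\le\Gamma+1/J\le3m/(\tau J)$. By Lemma 4.1, its support has mass at most $W/J$, and (2) holds. Each leaf thus defines a valid layered system.

**Feasibility.** Consider an outcome. The set $U_j$ lies in $R$ supports, which gives the first part of (5). If $v\in U_j$, some block $b\in G$ of layer $j$ has $g_b(v)>0$. By (3),

$$\sum_{b'\in G,\ b'\prec b}(Ay_{b'})(v)<R\,\omega(v).$$

Each $u\in\bigcup_{j'<j}U_{j'}$ has price above $\tau\omega(u)$ in one of these blocks. This gives the second part of (5). Inequality (6) follows from (3) and part 3 of Lemma 4.1.

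**Choice of the leaf.** A witness $O$ has mass $m$. Place $o\in O$ in $O_j$ if the mass of the witness objects up to and including $o$ lies in $((j-1)m/J,\,jm/J]$. As $\omega\le1/J$, each $O_j$ is nonempty and has mass at most $2m/J$.

Let $a_j$ be the last arrival time in $O_j$, and let $a_0=0$. Starting at the root, choose at depth $j$ the last child created by time $a_j$. Such a child exists because $t_{j-1}\le a_{j-1}$ and one child is created at time $t_{j-1}$.

**The benchmark.** For a block $b$ of layer $j$, set

$$z_b=(1-\tau)\mathbf 1_{O_j},\qquad e_b=\tau/J+\tau\omega(O_j).$$

By (1), we have $\bar z_b\le1-\tau$ and $Az_b+\bar z_b\le1$ everywhere.

Fix a gain $g$ presented to $b$. Let $y$ be the frozen prices, and let $y'$ be the prices of the same scan, in the parent, at time $a_j$. That scan has seen all of $O_j$. No child was created in $(t_j,a_j]$, so $y'\ge y$ and $|y'-y|<\tau/J$.

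If $|y'|<\Gamma$, part 2 of Lemma 4.1 gives

$$\langle z_b,g\rangle\le\tau\omega(O_j)+\langle y',1-\bar z_b\rangle.$$

If $|y'|\ge\Gamma$, the same inequality holds, because

$$\langle z_b,g\rangle\le2m/J=\tau\Gamma\le\langle y',1-\bar z_b\rangle.$$

Replacing $y'$ by $y$ loses at most $\tau/J$, which proves (4).

Apply Lemma 4.2 with $\rho=1-\tau$. Here $10m\kappa L\sigma=10mW/R\le\tau$ and $\kappa\sum_be_b=\tau+m\tau$. Some outcome has value at least $1-(m+3)\tau\ge1-4m\tau$. □

### C.7 Proof of Lemma 4.4

*Proof.* **Removing one scale of conflicts.** Give a conflict between $u\in U_j$ and $v\in U_{j'}$, with $j<j'$, the weight $\omega(u)$. By (5), the total weight is at most $R^2W/\tau$. The *level* of the conflict is the most significant of the $h$ base-$M$ digits in which $j-1$ and $j'-1$ differ. Some level $p\in\{0,\dots,h-1\}$ has total weight at most τ.

Set all $x_{j,i}$ to zero on the earlier endpoints of the conflicts of level $p$. This preserves (5) and (6), and the value remains at least $\rho-\tau$. We keep the same notation for the modified solution.

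Divide $[J]$ into consecutive layers of $M^{p+1}$ indices, and each layer into $M$ consecutive blocks of $M^p$ indices. No conflict remains between different blocks of one layer. We turn this into a layered system with parameters $(J/M^{p+1},\,M,\,M^pRW/J,\,1)$.

**The blocks.** Given a gain $g$, block $b$ processes $j\in b$ in increasing order and computes

$$g_j=g-A\sum_{j'\in b,\ j'<j}y_{j'},\qquad y_{j,i}=\mathrm{Scan}(\operatorname{supp}x_{j,i},g_j,0,\infty),\qquad y_j=\frac1R\sum_iy_{j,i}.$$

It returns $y=\sum_{j\in b}y_j$. The sets $U_j$ are disjoint, so $y\le g$ on $\operatorname{supp}y$. The mass bound follows from (5).

Given a load ℓ, the block processes $j\in b$ in decreasing order. It sets $\ell_j=\ell+A\sum_{j'\in b,\ j'>j}\hat x_{j'}$. Among the $R$ vectors $\mathrm{Unwind}(y_{j,i},\ell_j)$, it takes as $\hat x_j$ one with the largest inner product with $g_j$. The maximum is at least the average, so

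$$\langle\hat x_j,g_j\rangle\ge|y_j|-\langle y_j,\ell_j\rangle.$$

When we sum over $j\in b$, the term $\sum_{j'<j}\langle\hat x_j,Ay_{j'}\rangle$ is subtracted on both sides. Hence the response $\sum_{j\in b}\hat x_j$ satisfies (2).

**The benchmark.** Take $z_b=\sum_{j\in b}z_j$ and $e_b=0$. The mass bound follows from (5), and $\bar z_b\le1$ on $\operatorname{supp}y$ follows from (6). Part 2 of Lemma 4.1 and (6) give

$$\langle x_{j,i},g_j\rangle\le\langle y_{j,i},A^+x_{j,i}\rangle\le|y_{j,i}|-\Big\langle y_{j,i},\ \bar z_b+A\sum_{j'\in b,\ j'>j}z_{j'}\Big\rangle.$$

Average over $i$ and sum over $j\in b$. The terms within the block cancel again, leaving (4).

**The output.** The loss in Lemma 4.2 is $10mRW/M\le\tau$. So some outcome has mass at least $\rho-2\tau$ in every group. Since $\kappa=1$, induction over the calls shows that all loads are integral and all responses are 0/1 vectors. Let $S$ be the union of the supports of the responses in this outcome. Then $|S\cap D_c|\ge(\rho-2\tau)k_c$ for all $c$.

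Suppose that $u\in S\cap U_j$ conflicts with a later $v\in S$. They cannot lie in different blocks of one layer. If $v\in U_j$, then $(A^+\hat x_j)(u)\ge2$. If $v$ has a later index in the same block, then $\ell_j(u)\ge1$ by definition. If $v$ lies in a later layer, then $\ell_j(u)\ge1$ by (3). As $\hat x_j(u)=1$, each case contradicts $\ell_j(u)+(A^+\hat x_j)(u)=1$. Thus $S$ is θ-separated. □

### C.8 Proofs of Theorems 4.5 and 4.6 and Corollary 4.7

*Proof of Theorem 4.5.* Take $k_0=J$. By Lemmas 4.3 and 4.4, one rounded outcome fills a fraction at least $1-4m\tau-2\tau\ge1-\epsilon$ of every quota.

The parameters $W,R,M,h$ are polynomial in $m/\epsilon$. Hence $J=2^{\mathrm{poly}(m/\epsilon)}$, and $Q\le2^{2^{\mathrm{poly}(m/\epsilon)}}$ in both uses of Balance.

A vertex of the tree runs at most $RQ$ scans, each of total price at most $3m/(\tau J)$. It therefore has at most $1+3mRQ/\tau^2$ children. The depth is $J$, so the total number of scans is $2^{2^{\mathrm{poly}(m/\epsilon)}}$. Each object has mass at least $1/K$, so a scan stores at most $WK/J$ objects.

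Evaluating a gain at an arriving object needs only its group and its distances to the stored objects. After the pass, the number of scans, unwindings, and level computations is again $2^{2^{\mathrm{poly}(m/\epsilon)}}$. Each is at most quadratic in the amount of stored data. A sufficiently large $C$ covers all these bounds. □

*Proof of Theorem 4.6.* Use the relevance groups of Section 2, and let $u=\lfloor\delta K/m\rfloor$. Choose $K_0$ so that $u$ is at least the value $k_0$ for $m$ groups and accuracy δ.

Run PBS with accuracy δ for every $\theta\in\Theta$ and every nonzero quota vector whose entries are multiples of $u$ and sum to at most K. Each run ignores the groups with quota zero. There are $2^{\mathrm{poly}(1/\epsilon)}$ runs. Trim each output so that no quota is exceeded, and return the best output of size at least $(1-2\delta)K$. Only this last comparison uses λ.

One run has threshold $\widehat\theta$ and the group counts of $S^*$ rounded down to multiples of $u$. A subset of $S^*$ is a witness for it. Relative to the counts of $S^*$, its output has shortfall at most $mu+\delta K\le2\delta K$. This output is large enough, and Lemma 2.1 bounds its ratio.

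With a second pass, extend each output greedily at its own threshold until it has K objects, and return the best set of size K. By (1), any set $T$ with $|T|<K$ leaves some object of $S^*$ outside $N[T]$ at threshold $\widehat\theta$. That object would have been accepted, so the extension of the output above reaches size K. Adding objects cannot increase the shortfall, and Lemma 2.1 applies again. □

*Proof of Corollary 4.7.* Run PBS for all thresholds $(1+\epsilon/2)^i\delta_{\min}/2\le\delta_{\max}/2$ with integer $i\ge0$, and return the output of the largest successful one. If $d^*$ is the best diversity under exact quotas, one threshold lies in $[d^*/(2+\epsilon),\,d^*/2]$. It has a witness, so its run succeeds. □
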